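\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Products of log-convex measures]{Products of log-convex probability measures: isoperimetry, and quadratic stability near half volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Euclidean isoperimetric problem for the $n$-fold product of a symmetric log-convex probability measure $\mu$ on the line. We prove a lower bound on the isoperimetric profile, valid for all $n$. As $n\to\infty$, it is exact at every volume if and only if the profile $I_\mu$ of $\mu$ is such that $I_\mu(p)/p$ varies slowly at $0$. This covers the densities $e^{-|x|^r}$, $0<r\le1$. For volumes in $[3/8,5/8]$ the bound is explicit, and our main result is its quantitative form: the relative excess of the perimeter over the bound controls the square of the distance to the level sets of additive functions. The constant is independent of $n$ and $\mu$, and the exponent is optimal. For the generalized Cauchy distributions and volumes tending to $0$, we show that almost extremal sets are close to complements of cubes, uniformly in $n$.
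\end{abstract}

\maketitle

\section{Introduction}

The isoperimetric problem has been solved for very few probability measures in high dimension, and its almost equality cases are understood for even fewer. The model is the standard Gaussian measure. There, half-spaces are extremal and the isoperimetric profile is $I_\gamma=\varphi\circ\Phi^{-1}$, with $\varphi$ and $\Phi$ the normal density and distribution function. After the works of Cianchi, Fusco, Maggi and Pratelli \cite{CFMP}, Mossel and Neeman \cite{MN} and Eldan \cite{El}, it was proved by Barchiesi, Brancolini and Julin \cite{BBJ} that a set $E$ of measure $p$ satisfies
\begin{equation}\label{gauss}
P(E)\ge I_\gamma(p)+c(p)\inf_{H\text{ half-space}}\gamma(E\triangle H)^2
\end{equation}
in every dimension.

Now let $\mu$ be a symmetric log-convex probability measure on the line. Examples are the sub-exponential laws $d\mu_r=Z_r^{-1}e^{-|x|^r}dx$, $0<r\le1$, and the generalized Cauchy distributions $dm_\alpha=\frac\alpha2(1+|x|)^{-1-\alpha}dx$, $\alpha>0$. Bobkov and Houdr\'e \cite{BH1} found the profile $I_\mu$, and Feo, Posteraro and Roberto \cite{FPR} obtained a quadratic quantitative inequality on the line. They pointed out that the extremal sets of the products $\mu^n$ are unknown. For the profile of $\mu^n$, Cattiaux, Gozlan, Guillin and Roberto \cite{CGGR} gave lower bounds of the form $c\,nI_\mu(c'p/n)$.

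Our aim is an analogue of \eqref{gauss} for $\mu^n$. Half-spaces are replaced by level sets of additive functions, so that the \emph{asymmetry} is
\begin{equation}\label{asym}
\lambda(E)=\inf_{\phi_1,\dots,\phi_n}\mu^n\Big(E\,\triangle\,\Big\{x:\sum_{i=1}^n\phi_i(x_i)>0\Big\}\Big),
\end{equation}
where the $\phi_i:\R\to\R$ are Borel. The main result (Theorem \ref{main}) states that, for every symmetric log-convex $\mu$, every $n$ and every set $E$ of measure $p\in[3/8,1/2]$,
\begin{equation}\label{intro}
P(E)\ge\frac{nI_\mu(p/n)}{p}\Big(\frac12I_\gamma(p)+c\,\lambda(E)^2\Big),
\end{equation}
with a universal constant $c>0$. Complements give the range $[1/2,5/8]$. The exponent $2$ cannot be lowered.

The leading term in \eqref{intro} is a case of a bound valid for all $p\le1/2$ (Theorem \ref{iso}):
\begin{equation}\label{intro2}
I_{\mu^n}(p)\ge\frac{nI_\mu(p/n)}{p}\,\I(p),\qquad \I:=\inf_kI_{\mu_1^k}.
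\end{equation}
This is asymptotically an equality for all $p$, as $n\to\infty$, if and only if $I_\mu(p)/p$ is slowly varying at $0$. All such measures therefore have the same rescaled limit profile. For volumes in $[3/8,5/8]$, their extremal and almost extremal sets are asymptotically level sets of additive functions. For instance, at these volumes,
\[
I_{\mu_r^n}(p)\sim\frac r2(\log n)^{1-1/r}I_\gamma(p),
\]
and $\ell_q$ balls with a suitable $q\sim\frac r2\log n$ are asymptotically extremal. For the Cauchy distributions, \eqref{intro2} becomes exact as $p\to0$, uniformly in $n$, and almost extremal sets are then close to complements of cubes (Theorem \ref{cauchy}).

We do not determine the exact minimizers in a fixed dimension, the value of $\I$ far from $1/2$, or the limit profile of $m_\alpha^n$ at fixed volume. The range $[3/8,5/8]$ is not claimed to be optimal.

The proof has two parts. In Section 3 we add a Gaussian factor and use the second variation to show that minimizers of small mean curvature depend on that factor only. The argument survives an anisotropic perturbation of the perimeter, and so the normal to an almost extremal set is spread over many coordinates. In Section 4 we reveal the coordinates in random order and follow the deficit of the sections. This part is inspired by Eldan's stochastic method \cite{El} and by the characterization of half-spaces through their first-order weight \cite{MORS}. The use of penalized minimizers comes from \cite{CL,BBJ}.

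Let us mention the closest results on the leading term. Bobkov and Houdr\'e \cite{BH2} proved that $\I(p)\ge\min(p,1-p)/(2\sqrt6)$. Barthe, Bianchini and Colesanti \cite{BBC} gave estimates up to constants for products of logistic measures, and related the stability of coordinate half-spaces to the spectral gap. We need the exact value of $\I$ near $1/2$, and include a full proof of it. Recently Yu \cite{Yu} found exact product profiles near the points where the profile of the factor touches a Gaussian minorant. Our measures have no such minorant.

\section{Products of log-convex measures: definitions and first properties}

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line, and
\[
G=\tfrac12I_\gamma,\qquad \Delta_j=\big[0.37+\tfrac j{1000},\,0.63-\tfrac j{1000}\big],\quad j=0,1,2,3.
\]
The function $G$ is the profile of the centered Gaussian measure $\gamma_2$ of variance $4$. It satisfies $GG''=-1/4$, and $|G'|<0.17$ on $\Delta_0$.

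Let $m$ be a probability measure on $\R^n$ with a positive continuous density $\rho$. If $E$ has locally finite perimeter, we write $\nu$ for its outer normal and $dP=\rho\,d\mathcal H^{n-1}$ on its reduced boundary. The perimeter $P(E)=P_m(E)$ is the total mass of this measure, and $P(E;O)$ is the mass of $O$. Other sets have infinite perimeter. Equivalently, $P(E)$ is the least value of $\liminf\int|\nabla u_k|\,dm$ over smooth $u_k\to\one_E$ in $L^1(m)$; see \cite{AFP}. The profile is $I_m(p)=\inf\{P(E):m(E)=p\}$.

The profile of a log-concave measure is concave \cite{Mi}. Hence $\I$ is concave, symmetric about $1/2$ and at most $\min(p,1-p)$. In particular it is continuous.

\begin{definition}
$\mathcal F$ is the set of probability measures on $\R$ with an even, positive, continuous density $f$ such that $\log f$ is convex on $[0,\infty)$.
\end{definition}

Strict convexity is not required. Let $F$ be the distribution function of $\mu\in\mathcal F$ and $J=f\circ F^{-1}$. Then $J$ is convex on $[0,1/2]$ with $J(0)=0$, so $J(t)/t$ is non-decreasing there. Also $I_\mu(p)=2J(p/2)$ for $p\le1/2$ \cite{BH1,FPR}. We set
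\[
h_n(p)=\frac{nI_\mu(p/n)}p=\frac{J(p/2n)}{p/2n},\qquad 0<p\le\tfrac12 .
\]

\begin{lemma}[Truncation]\label{trunc}
Let $\mu\in\mathcal F$, $0\le t_0<1/2$ and $b>0$, with $J(t)\ge b(t-t_0)$ on $[t_0,1/2]$. Let $Q=(F^{-1}(t_0),F^{-1}(1-t_0))^n$. Let $\widetilde E$ be the preimage of $E$ under the coordinatewise increasing map that sends $\mu_1^n$ to $\mu^n(\,\cdot\,|Q)$. Then
\[
\mu_1^n(\widetilde E)=\mu^n(E|Q),\qquad P_{\mu^n}(E;Q)\ge b\,\mu^n(Q)\,P_{\mu_1^n}(\widetilde E).
\]
\end{lemma}

\begin{proof}
At a point sent to $\pm F^{-1}(t)$, $t\le1/2$, the one-dimensional map has derivative $(t-t_0)/J(t)\le1/b$.
\end{proof}

Our smooth model is the logistic measure $\sigma$, with density $1/(4\cosh^2(x/2))$. Its density at the quantile $t$ is $t(1-t)\le\min(t,1-t)$. The increasing map sending $\sigma$ to $\mu_1$ is therefore a contraction, and lower bounds on the perimeter pass from $\sigma^n$ to $\mu_1^n$. This map also preserves the asymmetry.

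\section{Isoperimetric inequality}

\subsection{A curvature estimate}

In this subsection and the next, $m=\gamma_2\otimes\sigma^n$ has density $e^{-W}$ on $\R^{n+1}$, with coordinates $x_0,\dots,x_n$. The index $i$ runs from $1$ to $n$. We have
\[
\partial_{00}W=\tfrac14,\qquad w_i:=\partial_iW=\tanh(x_i/2),\qquad\partial_{ii}W=\tfrac12(1-w_i^2).
\]

With Section 4 in mind we allow a small anisotropy. Fix $\eta>0$ and let $\omega(s)=s^4/\sqrt{s^2+\eta^2}$. Then $0\le\omega\le|s|^3$, $s\omega'\ge\omega$, and $|\omega^{(k)}|\le C|s|^{3-k}$ for $k=1,2$. For $\eps\ge0$ put
\[
N(v)=|v|\Big(1-\eps\sum_i\omega(v_i/|v|)\Big),\qquad P^\eps(E)=\int N(\nu)\,dP,\qquad\Theta=\sum_i|\nu_i|^3\le1 .
\]
For a unit vector $\nu$ and $v\perp\nu$,
\begin{equation}\label{DN}
\xi:=DN(\nu)=\kappa\nu-\eps\sum_i\omega'(\nu_i)e_i,\qquad D^2N(v,v)=\kappa|v|^2-\eps\sum_i\omega''(\nu_i)v_i^2,
\end{equation}
where $\kappa=1+\eps\sum_i(\nu_i\omega'(\nu_i)-\omega(\nu_i))\in[1,1+C\eps\Theta]$. So $N$ is a smooth uniformly elliptic norm whenever $\eps\le\eps_0$, a small universal constant.

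By compactness, $P^\eps$ has a minimizer $E$ among the sets of any given measure in $(0,1)$. We use the regularity theory for elliptic integrands (\cite{SSA}; see \cite{DM} for volume constraints). The reduced boundary $\Sigma$ of $E$ is a smooth hypersurface. The set $\overline\Sigma\setminus\Sigma$ is closed and $\mathcal H^{n-2}$-negligible, and it is empty if $n\le2$. Locally, the area of $\Sigma$ in balls of radius $r$ is $O(r^n)$. Since also $P(E)<\infty$, the usual covering argument gives $\zeta_k\in C_c^\infty(\Sigma;[0,1])$ with $\zeta_k\to1$ a.e.\ and $\int|\nabla\zeta_k|^2\to0$. Here and in the rest of this subsection, $\nabla$ is the tangential gradient and integrals are taken with respect to $dP$.

The weighted mean curvature $H=\operatorname{div}_\Sigma\xi-DW\cdot\xi$ is constant. The first variation along $\phi e_i$, for $\phi\in C_c^1(\Sigma)$, reads
\begin{equation}\label{first}
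\int N(\nabla_i\phi-w_i\phi)-\nu_i\,\xi\cdot\nabla\phi=\int H\phi\,\nu_i .
\end{equation}
Put
\[
q_\eps=\operatorname{tr}\big((D^2N\,\nabla\nu)^2\big)+D^2W(\xi,\xi),\qquad q=|\nabla\nu|^2+D^2W(\nu,\nu).
\]
Under the deformation $x+tu\xi$, with $u\in C_c^\infty(\Sigma)$, the second derivative of $P^\eps-Hm$ at $t=0$ is
\begin{equation}\label{second}
\mathcal Q(u)=\int N^2D^2N(\nabla u,\nabla u)-Nq_\eps u^2 .
\end{equation}
To see this, extend $u\xi$ so that it is constant in the direction $\xi$, and let $B$ be its differential. Then $B\xi=0$ and $B^T\nu=N\,Du$. Hence
\[
N\big((1+tB)^{-T}\nu\big)=N+\tfrac{t^2}2N^2D^2N(\nabla u,\nabla u)+o(t^2).
\]
The weighted Jacobian is $\mathcal J_t=\exp(tuH-\frac{t^2}2u^2q_\eps+o(t^2))$, and the derivative of the volume is $\int uN\mathcal J_t$. This gives \eqref{second}. By minimality, $\mathcal Q(u)\ge0$ whenever $\int uN=0$.

\begin{proposition}\label{curv}
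Let $E$ be a minimizer as above, with $\eps_0$ small enough.
\begin{itemize}
\item[(i)] If $\eps=0$ and $|H|\le1$, then $\int q\ge\min\big(\frac14,\frac{1-|H|}3\big)P(E)$.
\item[(ii)] If $\eps=0$ and $|H|<\frac14$, or if $\eps\le\eps_0$ and $|H|\le\frac15$, then $P^\eps(E)\ge G(m(E))$.
\end{itemize}
\end{proposition}

The proof uses the following elementary lemma.

\begin{lemma}\label{poly}
Let $g(s)=\frac{s^2}2-\frac{|s|^3}4+\frac{s^4}8$. For $s,w,H\in[-1,1]$ let
\[
\Psi(s,w)=\tfrac{1-w^2}2\big(s^2-(1-s^2)g\big)+w^2\big(g-\tfrac14(1-s^2)g'^2\big)+Hwsg .
\]
Then $\Psi\ge\frac{s^2}4+\frac3{16}(\frac14-|H|)|s|^3$ if $|H|\le\frac14$, and $\Psi\ge\frac{1-|H|}3s^2$ if $|H|\ge\frac14$.
\end{lemma}

\begin{proof}
We may take $s\ge0$. Put $a=|H|$. Since $|w|\le w^2+\frac{1-w^2}2$, we have $\Psi\ge w^2A(a)+(1-w^2)B(a)$, where
\[
A(a)=(1-as)g-\tfrac14(1-s^2)g'^2,\qquad B(a)=\tfrac12\big(s^2-(1-s^2+as)g\big).
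\]
Expanding,
\begin{align*}
A(\tfrac14)&=\tfrac{s^2}4+\tfrac{s^4}{64}(2s-1)^2(s^2-2s+3),\\
A(1)&=\tfrac{s^2(1-s)}4\Big[2-s+\tfrac{s^2}2-(1+s)\big(1-\tfrac{3s}4+\tfrac{s^2}2\big)^2\Big].
\end{align*}
In the bracket, $2-s+\frac{s^2}2\ge\frac32$, while the subtracted term is at most $(1+s)(1-\frac s4)\le\frac32$. So $A(\frac14)\ge\frac{s^2}4$ and $A(1)\ge0$. From $\frac38s^2\le g\le\frac{s^2}2(1-\frac s4)$ we get $B(\frac14)\ge\frac{s^2}4$ and $B(1)\ge0$. Finally, $A$ and $B$ are affine in $a$, with slopes at most $-\frac3{16}s^3$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{curv}]
\textit{Step 1: an upper bound on $\int q$.} Add a second variable $z$ with law $\gamma_2$, and define $N$ on $\R^{n+2}$ by the same formula. We claim that $E\times\R$ is still a minimizer.

Given $A\subset\R^{n+2}$, let $A^*$ be its Ehrhard symmetrization \cite{Eh}: each section in the $(x_0,z)$-plane is replaced by the half-plane $\{x_0<\mathrm{const}\}$ of the same measure. The sections of the unit ball of the dual norm of $N$ are centered discs. So, for that norm, each section of a neighborhood of $A$ is a union of Euclidean neighborhoods of sections of $A$. By Gaussian isoperimetry, the neighborhoods of $A^*$ have no larger measure than those of $A$. The perimeter is the $L^1$-relaxation of the Minkowski content \cite{ADG}, and $A\mapsto A^*$ contracts $L^1$ distances. Thus $P^\eps(A^*)\le P^\eps(A)$. As $A^*$ is a cylinder in the direction $z$, the claim follows.

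Apply $\mathcal Q\ge0$ on $\Sigma\times\R$ to $\zeta_k(x)v(z)$, with $v$ odd and compactly supported. Let $v$ approach the identity, so that $\int v'^2d\gamma_2/\int v^2d\gamma_2\to1/4$, and then let $k\to\infty$. Fatou's lemma gives $\int Nq_\eps\le\frac14\int N^2\kappa$.

For a symmetric matrix $S$, the map $M\mapsto\operatorname{tr}(MSMS)$ is non-decreasing on non-negative matrices. So \eqref{DN} yields $q_\eps\ge q/2$ and
\[
q_\eps\ge q-C\eps\Big(\Theta+\sum_i|\nu_i||\nabla\nu_i|^2\Big).
\]
In particular $q$ is integrable. Put
\[
r_i=\nabla\nu_i-\tfrac12w_ig'(\nu_i)(e_i-\nu_i\nu),\qquad R=|\nabla\nu_0|^2+\sum_i|r_i|^2 .
\]
Then $|\nabla\nu_i|\le|r_i|+|\nu_i|$ and $q\le2R+3$. Using $1-\eps\Theta\le N\le1$, we obtain
\begin{equation}\label{up}
\int q\le\tfrac14P(E)+C\eps\int(\Theta+R).
\end{equation}

\textit{Step 2: a lower bound.} Apply \eqref{first} to $\zeta_k\phi_i$, with $\phi_i=w_ig(\nu_i)$. Let $k\to\infty$ and sum over $i$. We have $|\phi_i|+|\nabla\phi_i|\le C(\nu_i^2+|\nu_i||r_i|)$ and $|N-1|\le\eps\Theta$, and the tangential part of $\xi$ has norm at most $C\eps$. Therefore
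\[
\sum_i\int\big(\nabla_i\phi_i-w_i\phi_i-H\phi_i\nu_i\big)=O\Big(\eps\int(\Theta+R)\Big).
\]
On the other hand,
\begin{align*}
\nabla_i\phi_i&=\tfrac{1-w_i^2}2(1-\nu_i^2)g(\nu_i)+w_ig'(\nu_i)\nabla_i\nu_i,\\
|\nabla\nu_i|^2&=|r_i|^2+w_ig'(\nu_i)\nabla_i\nu_i-\tfrac14w_i^2g'(\nu_i)^2(1-\nu_i^2).
\end{align*}
Eliminating $\nabla_i\nu_i$, we get
\begin{equation}\label{low}
\int q=\int\Big(R+\tfrac14\nu_0^2+\sum_i\Psi(\nu_i,w_i)\Big)+O\Big(\eps\int(\Theta+R)\Big).
\end{equation}
Point (i) now follows from Lemma \ref{poly}. Under the assumptions of (ii), the lemma, \eqref{up} and \eqref{low} give
\[
\int R+\tfrac3{16}\big(\tfrac14-|H|\big)\int\Theta\le C\eps\int(\Theta+R).
\]
Hence $\Theta=0$ on $\Sigma$, and $\one_E$ depends on $x_0$ only. So $P^\eps(E)=P(E)\ge G(m(E))$.
\end{proof}

\subsection{Isoperimetric problem for the logistic measure}

We now use a differential inequality for the profile, in the manner of Bavard and Pansu \cite{BP}.

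\begin{proposition}\label{logi}
For every $n$, we have $I_{\sigma^n}\ge G$ on $\Delta_0$, and $I_{\sigma^n}(p)\ge p(1-(2p)^{1/4})$ for $p\le1/2$.
\end{proposition}

\begin{proof}
It suffices to treat $I=I_m\le I_{\sigma^n}$. This function is concave, symmetric, positive on $(0,1)$ and at most $p(1-p)$. So its slopes lie in $[-1,1]$.

Deform a minimizer of measure $p$ with $u=\zeta_k$. This gives a smooth function touching $I$ from above at $p$, with slope $H$ and second derivative $\mathcal Q(\zeta_k)/(\int\zeta_k\,dP)^2$. Thus $H$ is a supergradient of $I$ at $p$. By Proposition \ref{curv}(i), the non-decreasing function $y=1-I'$ satisfies
\begin{equation}\label{ode}
Iy'\ge\min(1/4,\,y/3)\qquad\text{a.e. on }(0,1/2).
\end{equation}
The singular part of $y'$ is non-negative, so \eqref{ode} may be integrated. First, $y'\ge y/(4t)$ gives $y(t)\le(2t)^{1/4}$. This proves the second claim.

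Suppose now that $I(p)<G(p)$ for some $p\in[0.37,1/2]$. By Proposition \ref{curv}(ii), a minimizer has $H\ge1/4$, after passing to the complement if necessary when $p=1/2$. So $y\le3/4$ on $(0,p)$. In the variable $s=\int_t^pdu/I(u)\in(0,\infty)$, inequality \eqref{ode} gives $y\le\frac34e^{-s/3}$. Since $\frac d{ds}\log I=y-1$,
\[
p=\int_0^\infty I\,ds\le I(p)\int_0^\infty e^{-s+\frac94(1-e^{-s/3})}ds=6\,\frac{e^b-1-b-b^2/2}{b^3}\,I(p),\qquad b=\tfrac94 .
\]
The last constant is less than $1.953$. But $G(p)/p\le G(0.37)/0.37<0.511$, and $1.953\times0.511<1$. This is a contradiction.
\end{proof}

\subsection{Example of the sub-exponential laws}\label{sec:ex}

For $\mu_r$ one has $h_n(p)\sim r(\log n)^{1-1/r}$ for each $p$. We choose the exponent $q$ just below the threshold for the central limit theorem (compare \cite{BBM}).

\begin{proposition}\label{balls}
Let $0<r\le1$, $0<p<1$ and $q=\frac r2(\log n-(\log n)^{2/3})$. There are centered $\ell_q$ balls $B_n\subset\R^n$ with $\mu_r^n(B_n)\to p$ and
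\[
P(B_n)\le r(\log n)^{1-1/r}\big(G(p)+o(1)\big).
\]
\end{proposition}

\begin{proof}
Let $\phi(x)=|x|^q$ and $k=2q/r$. The variable $Y=|x|^r$ has the Gamma law of parameter $1/r$, and $\phi^2=Y^k$, $\phi'^2=q^2Y^{k-2/r}$.

Let $j\in\{k,k-2/r\}$. Under the law tilted by $Y^j$, the variable $Y$ is Gamma of parameter $j+1/r$. By Stirling's formula, $\log(Y^j/\E Y^j)=j+O(\sqrt j)$ in tilted probability. So $Y^j/(n\E Y^j)\to0$ in tilted probability. Since $(\E\phi)^2=o(\E\phi^2)$, this is Lindeberg's condition for $\sum\phi(x_i)$. It also gives the law of large numbers in $L^1$ for $\sum\phi'(x_i)^2$.

Let $Z_n$ be the sum $\sum\phi(x_i)$, standardized. Then $Z_n$ is asymptotically normal and $|\nabla Z_n|/\kappa_n\to1$ in $L^1$, where
\[
\kappa_n=qk^{-1/r}\sim\tfrac r2(\log n)^{1-1/r}.
\]
By the coarea formula, $\kappa_n^{-1}\int_a^bP(\{Z_n<t\})\,dt\to\Phi(b)-\Phi(a)$ for all $a<b$. Letting $[a,b]$ shrink slowly to $\Phi^{-1}(p)$ gives the required levels.
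\end{proof}

Taking $r=1$ and using Proposition \ref{logi} and concavity, we obtain
\begin{equation}\label{I}
\I=G\ \text{ on }\Delta_0,\qquad\frac{\I(p)}p\ge\max\Big(\frac1{\sqrt{2\pi}},\,1-(2p)^{1/4}\Big)\ \text{ for }p\le\tfrac12 .
\end{equation}

\subsection{Isoperimetric inequality for products of log-convex measures}

\begin{theorem}\label{iso}
Let $\mu\in\mathcal F$. For all $n\ge1$ and $p\in(0,1/2]$,
\[
I_{\mu^n}(p)\ge h_n(p)\,\I(p).
\]
Moreover, the following are equivalent:
\begin{itemize}
\item[(i)] $J(t)/t$ is slowly varying at $0$;
\item[(ii)] $I_{\mu^n}(p)/h_n(p)\to\I(p)$ as $n\to\infty$, for every $p\in(0,1/2]$;
\item[(iii)] the same convergence holds for one $p\in[3/8,1/2]$.
\end{itemize}
\end{theorem}

\begin{proof}
\textit{Step 1: the inequality.} Let $t\mapsto b(t-t_0)$ be the right tangent to $J$ at $t_1=p/2n$. Then $0\le t_0<t_1$ and $b(p-2nt_0)=ph_n(p)$. Apply Lemma \ref{trunc} to a set $E$ of measure $p$, and put
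\[
s=1-\mu^n(Q)\le2nt_0,\qquad p_s=\frac{p-s}{1-s}\le p-\frac s2 .
\]
The measure $\tilde p$ of $\widetilde E$ lies in $[p_s,1-p_s]$, and $|\tilde p-p|\le s$. Since $b(1-s)\ge h_n(p)\,p/p_s$,
\begin{equation}\label{red}
\frac{P(E)}{h_n(p)}\ge\frac p{p_s}P_{\mu_1^n}(\widetilde E)\ge\frac p{p_s}\I(p_s)\ge\I(p).
\end{equation}
The function $\I(t)/t$ is non-increasing, with derivative at most $-c$ on $\Delta_0$. Hence
\begin{equation}\label{gain}
\frac p{p_s}\I(p_s)\ge G(p)+cs\qquad\text{if }p\in[3/8,1/2].
\end{equation}

\textit{Step 2: (iii) implies (i).} By \eqref{red} and \eqref{gain}, $s\to0$, so $t_0=o(1/n)$. The intercept $t-J(t)/J'(t+)$ of the tangent is non-decreasing in $t$. It is therefore $o(t)$ as $t\to0$. Thus $tJ'(t+)/J(t)\to1$, which implies (i).

\textit{Step 3: (i) implies (ii).} We use the stability of the standard Cauchy law. Under $\mu$, the variable $X=\tan(\pi(F(x)-\frac12))$ is standard Cauchy. Its derivative satisfies $X'^2=(1+X^2)\beta(X)^2$, where $\beta(X)=\pi J(t)/\sin\pi t$ for $t=F(x)$. The function $\beta$ is even, bounded, non-increasing on $[0,\infty)$ and slowly varying at infinity.

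Under $\mu^l$, the mean $S=l^{-1}\sum_{j\le l}X(x_j)$ is again standard Cauchy. Let $Y$ be a standard Cauchy variable. For any $\chi\ge0$,
\begin{align*}
\E\big[\chi(S)|\nabla S|^2\big]&=\frac1{\pi l}\int\beta(x)^2\,\E\chi\Big(\frac{x+(l-1)Y}l\Big)dx\\
&=\frac1\pi\int\chi(y)\,\E\beta\big(ly-(l-1)Y\big)^2dy .
\end{align*}
A convolution of even unimodal functions is maximal at $0$. So
\[
\E\big[|\nabla S|^2\,\big|\,S\big]\le(1+S^2)\,\theta_l^2,\qquad\theta_l^2=\E\beta((l-1)Y)^2 .
\]
The increasing map from the Cauchy law to $\mu_1$ has derivative at most $(1+y^2)^{-1/2}$. Composing it with $S$, we get a function $V$ with law $\mu_1$ and $\E[|\nabla V|^2|V]\le\theta_l^2$.

Take copies $V_1,\dots,V_k$ on disjoint blocks of $l=\lfloor n/k\rfloor$ coordinates. By the conditional Jensen inequality, for smooth $u$,
\[
\int|\nabla(u(V_1,\dots,V_k))|\,d\mu^n\le\theta_l\int|\nabla u|\,d\mu_1^k .
\]
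Hence $I_{\mu^n}\le\theta_lI_{\mu_1^k}$. By Potter's bounds \cite{BGT}, $\beta(ly)/\beta(l)$ is at most a constant times $\max(1,|y|^{-1/4})$. Dominated convergence and slow variation then give $\theta_l\sim\beta(l)\sim h_n(p)$ for fixed $k$. Letting $n\to\infty$ and then $k\to\infty$ proves (ii). That (ii) implies (iii) is trivial.
\end{proof}

\begin{remark}
Under (i), the centered cube of measure $1/2$ has perimeter asymptotic to $\frac{\log2}2h_n(1/2)$. It misses the minimum by the factor $\sqrt{2\pi}\log2\approx1.74$.
\end{remark}

\section{Quantitative isoperimetric inequality}

For a set $E$ of $\mu^n$-measure $p\in[3/8,5/8]$ we define the \emph{deficit} by
\[
\delta(E)=\frac{P(E)}{h_n(\min(p,1-p))}-\frac12I_\gamma(p).
\]
It measures the excess over the bound of Theorem \ref{iso}. The asymmetry $\lambda(E)$ was defined in \eqref{asym}. Both are unchanged by passing to the complement.

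\begin{theorem}\label{main}
There is a universal constant $c>0$ such that, for every $\mu\in\mathcal F$, every $n\ge1$ and every Borel set $E\subset\R^n$ with $\mu^n(E)\in[3/8,5/8]$,
\[
\delta(E)\ge c\,\lambda(E)^2 .
\]
\end{theorem}

\begin{remark}
Two comments are in order before the proof.

(a) Suppose that $J(t)/t$ is slowly varying, $\mu^n(E_n)=p\in[3/8,5/8]$ and $P(E_n)/I_{\mu^n}(p)\to1$. Then $\delta(E_n)\to0$ by Theorem \ref{iso}, so $\lambda(E_n)\to0$. This applies in particular to the extremal sets.

(b) The exponent $2$ is optimal for each $\mu_r$. Take copies $Z,Z',Z''$ of the sum $Z_n$ of Section \ref{sec:ex} on three disjoint blocks, and let $Y=Z-\eps\tanh Z'\tanh Z''$. The limit law of $Y$ has density $\varphi+O(\eps^2)$ and distribution function $\Phi+O(\eps^2)$. Also $|\nabla Y|/\kappa_n\le1+\eps^2$, up to a term tending to $0$ in $L^1$. The coarea argument gives levels $t_n\to\Phi^{-1}(0.45)$ such that $E_n=\{Y<t_n\}$ has $\delta(E_n)\le C\eps^2$ for large $n$.

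With probability at least $c\eps$, the first block satisfies $|Z-t_n|<\eps/4$. Fix such a value. Pick two values of the second block, with $\tanh Z'>\frac12$ and $\tanh Z'<-\frac12$, and do the same for the third. Of the four resulting points, $E_n$ contains exactly the two with equal signs. No set $\{\sum\phi_i>0\}$ does so. Averaging over the choices gives $\lambda(E_n)\ge c\eps$.
\end{remark}

Until the end of the proof of Proposition \ref{stab}, we work with $\sigma^n$, and norms and scalar products are those of $L^2(\sigma^n)$. Let $U=G\one_{\Delta_0}$ and
\[
\delta_\sigma(E)=P(E)-U(\sigma^n(E)).
\]
This is non-negative by Proposition \ref{logi}.

We write $u=\sum_{k\ge0}u^{(k)}$ for the Hoeffding decomposition, in which $u^{(k)}$ collects the interactions of exactly $k$ variables. Thus $\Pi u:=u^{(1)}=\sum_i(\E[u|x_i]-\E u)$. For an additive function $v=\sum v_i(x_i)$ with centered terms, let $T(v)=\sum_i\int|v_i|^3d\sigma$. For a set $E$, let
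\[
T(E)=T(\Pi\one_E),\qquad\Lambda(E)=I_\gamma(\sigma^n(E))^2-\|\Pi\one_E\|^2 .
\]

\subsection{A preliminary reduction}

We first show that no single coordinate has a large effect on an almost extremal set.

\begin{proposition}\label{spread}
\textup{(i)} If $\sigma^n(E)\in\Delta_1$, then $\int\Theta\,dP\le C\delta_\sigma(E)$.

\textup{(ii)} If $\sigma^n(E)\in\Delta_2$, then $T(E)\le C\delta_\sigma(E)$.
\end{proposition}

\begin{proof}
Let $p=\sigma^n(E)$. In each part, $\eps>0$ is a small universal constant.

(i) With $m=\gamma_2\otimes\sigma^n$, let $B$ minimize
\[
P^\eps(B)-G(m(B))+(m(B)-p)^2
\]
subject to $m(B)\in\Delta_0$. Suppose that the minimum is negative. The proof of Proposition \ref{logi} gives $P^\eps(B)\ge(1-\eps)G(m(B))$, so $|m(B)-p|\le\sqrt\eps$. Then $m(B)$ is interior to $\Delta_0$, and the curvature $H=G'(m(B))-2(m(B)-p)$ satisfies $|H|\le1/5$. Since $B$ minimizes $P^\eps$ at its own volume, this contradicts Proposition \ref{curv}(ii).

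So the minimum is non-negative. Testing with $\R\times E$ gives $\eps\int\sum_i\omega(\nu_i)\,dP\le\delta_\sigma(E)$. Now let $\eta\to0$ in the definition of $\omega$.

(ii) Write $\Pi\one_E=\sum v_i$, so that $|v_i|\le1$, and $T=T(E)$. Put $b_i=v_i|v_i|-\int v_i|v_i|\,d\sigma$ and $\psi=\sum b_i(x_i)$. Then
\[
\int_E\psi\,d\sigma^n=T,\qquad|b_i|\le2,\qquad\|\psi\|\le1,\qquad\sum_i\int|b_i|^{3/2}d\sigma\le CT .
\]
We may assume $\delta_\sigma(E)<\eps T$. Let $B\subset\R^n$ minimize
\[
\delta_\sigma(B)-\eps\int_B\psi\,d\sigma^n+(\sigma^n(B)-p)^2
\]
subject to $\sigma^n(B)\in\Delta_1$. The minimum is negative, so $P(B)\le1$ and $|\sigma^n(B)-p|\le\sqrt\eps$.

For $a$ larger than a universal constant, $B\cap\{|x_i|<a\}$ is an admissible competitor. By independence, $\int_{\{|x_i|\ge a\}}|\psi|\,d\sigma^n\le Ce^{-a}$. Comparison therefore gives
\[
P(B;\{|x_i|\ge a\})\le Ce^{-a}.
\]
This extends to all $a\ge0$ because $P(B)\le1$. Integrating, for every non-negative Lipschitz function $\beta$,
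\begin{equation}\label{trace}
\int_{\partial^*B}\beta(x_i)\,dP\le\beta(0)+C\int|\beta'|\,d\sigma\le C\int(\beta+|\beta'|)\,d\sigma .
\end{equation}

Let $X_i$ be the bounded solution of $X_i'-w_iX_i=b_i$. Cheeger's inequality for $\sigma$ implies the $L^3$ Poincar\'e inequality. By duality, $\int|X_i|^{3/2}d\sigma\le C\int|b_i|^{3/2}d\sigma$. So \eqref{trace} with $\beta=|X_i|^{3/2}$ gives $\int_{\partial^*B}\sum_i|X_i|^{3/2}dP\le CT$. The divergence theorem, H\"older's inequality and (i) now yield
\[
\int_B\psi\,d\sigma^n=\int_{\partial^*B}\sum_iX_i\nu_i\,dP\le C\delta_\sigma(B)^{1/3}T^{2/3}.
\]
By the minimality of $B$,
\[
\delta_\sigma(E)-\eps T\ge\delta_\sigma(B)-C\eps\,\delta_\sigma(B)^{1/3}T^{2/3}\ge-C\eps^{3/2}T .
\]
For small $\eps$ this gives $\delta_\sigma(E)\ge\eps T/2$.
\end{proof}

We will use the Berry--Esseen theorem in its uniform and $L^1$ forms \cite{CGS}. If $v$ is centered and additive with $\|v\|=1$, and $Z$ is standard normal, then for all $a$
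\begin{equation}\label{BE}
|\sigma^n(v>a)-\Phi(-a)|+|\E(v-a)_+-\E(Z-a)_+|\le CT(v).
\end{equation}

\begin{lemma}\label{lin}
\textup{(i)} If $\sigma^n(E)\in\Delta_0$, then $\Lambda(E)\ge-CT(E)$.

\textup{(ii)} Let $\ell$ be centered and additive with $\|\ell\|=1$, and let $|a|\le1$. Put $L=\{\ell>a\}$ and $e=\Pi\one_L-\varphi(a)\ell$. Then $|\langle e,\ell\rangle|+\|e\|^2\le CT(\ell)$.

\textup{(iii)} With $L$ as in \textup{(ii)}, let $E$ be any set and $u=\one_E-\one_L$. Then
\[
\Lambda(E)\ge2\varphi(a)\,\E\big[|u||\ell-a|\big]-C\big(T(\ell)+(\E u)^2+\|\Pi u\|^2\big).
\]
\end{lemma}

\begin{proof}
For any set $B$ we have $\langle\one_B,v\rangle\le\E(v-a)_++a\sigma^n(B)$. Let $v$ be centered and additive with $\frac14\le\|v\|\le2$, and let $|a|\le1$. Applying this inequality and \eqref{BE} to $v/\|v\|$, we get
\begin{equation}\label{lev}
\langle\one_B,v\rangle\le\varphi(a)\|v\|+C\big(T(v)+|\sigma^n(B)-\Phi(-a)|\big).
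\end{equation}

(i) If $\Lambda(E)<0$, apply \eqref{lev} with $B=E$, $v=\Pi\one_E$ and $\Phi(-a)=\sigma^n(E)$.

(ii) Write $T=T(\ell)$. By \eqref{BE}, $\langle\one_L,\ell\rangle=\varphi(a)+O(T)$, that is, $\langle e,\ell\rangle=O(T)$. Next, $\|e\|\le1$ and $|e_i|\le1+|\ell_i|$. So $|e_i|^3\le2e_i^2+8|\ell_i|^3$. Apply \eqref{lev} with $B=L$ and $v=\ell+se$, where $0<s\le\frac12$. This gives
\[
s\|e\|^2\le C(s^2+s^3)\|e\|^2+CT .
\]
It remains to fix $s$ small.

(iii) We may assume $T\le1$. Since $\Pi\one_E=\varphi(a)\ell+e+\Pi u$, point (ii) gives
\[
\|\Pi\one_E\|^2\le\varphi(a)^2+2\varphi(a)\E[u\ell]+2\|\Pi u\|^2+CT .
\]
Since $(I_\gamma^2)''\ge-2$ and $\sigma^n(E)=\Phi(-a)+\E u+O(T)$,
\[
I_\gamma(\sigma^n(E))^2\ge\varphi(a)^2+2a\varphi(a)\E u-C\big((\E u)^2+T\big).
\]
Subtract, and note that $u(a-\ell)=|u||\ell-a|$.
\end{proof}

\subsection{Estimates on the deficit}

\begin{proposition}\label{stab}
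If $\sigma^n(E)\in\Delta_3$, then $\lambda(E)^2\le C\delta_\sigma(E)$.
\end{proposition}

\begin{proof}
Let $p=\sigma^n(E)$ and let $\delta>0$ be an upper bound for $\delta_\sigma(E)$. We may assume that $\delta$ is smaller than a universal constant.

Let $X$ have law $\sigma^n$. Reveal its coordinates at independent exponential times of mean $1$. Let $S_t$ be the set of indices revealed by time $t$, and let $\mathcal A_t$ be the resulting filtration. For a function $u$, we write $u_t$ for the function of the hidden variables obtained by freezing the revealed ones, and $\bar u_t$ for its mean. With $\theta=1-e^{-t}\le t$, orthogonality gives
\begin{equation}\label{hoef}
\E\bar u_t^2=\sum_k\theta^k\|u^{(k)}\|^2,\qquad\E\|\Pi u_t\|^2=\sum_kk\theta^{k-1}(1-\theta)\|u^{(k)}\|^2 .
\end{equation}
Similarly, $E_t$ denotes the section of $E$, and $M_t$ its measure.

\textit{Step 1: the deficit of the sections.} The process $E_t$ has at most $n$ jumps. Let $\mathcal L$ be its generator, and let $B$ be a section of finite perimeter and of measure $M\in\Delta_2$. By slicing \cite{AFP}, the mean perimeter of $B$ after freezing $x_i$ is $\int\sqrt{1-\nu_i^2}\,dP$. Summing over $i$ gives $\mathcal LP\le-\frac12P(B)$.

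For $|v|\le1$ we have
\[
U(M+v)\ge G(M)+G'(M)v-\frac{v^2}{8G(M)}-C|v|^3 .
\]
This is Taylor's formula if $|v|\le0.002$, and is trivial otherwise. Taking for $v$ the terms of $\Pi\one_B$, we find
\[
\mathcal L\delta_\sigma\le-\frac{G(M)}2+\frac{\|\Pi\one_B\|^2}{8G(M)}+CT(B)=-\frac{\Lambda(B)}{8G(M)}+CT(B).
\]
By Lemma \ref{lin}(i) and Proposition \ref{spread}(ii), this is at most $-c\Lambda(B)_++C\delta_\sigma(B)$. Apply Dynkin's formula to the non-negative process $e^{-Ct}\delta_\sigma(E_t)$. We obtain
\begin{equation}\label{key}
\E\int_0^\tau\Lambda(E_t)_+\,dt\le C\delta
\end{equation}
for every stopping time $\tau\le1$ such that $M_t\in\Delta_2$ for $t<\tau$.

\textit{Step 2: a rough estimate.} Let $t_*=\delta^{3/4}$. Let $\tau$ be the minimum of $t_*$ and the first time at which $|M_t-p|>\delta^{1/4}$. By \eqref{hoef} and Doob's inequality, $\E\tau\ge t_*(1-\delta^{1/4})$. The martingale $M$ has predictable quadratic variation $\int\|\Pi\one_{E_t}\|^2dt$. So \eqref{hoef} and \eqref{key} give
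\[
t_*\|\Pi\one_E\|^2+t_*^2\ge\E(M_\tau-p)^2\ge\big(I_\gamma(p)^2-C\delta^{1/4}\big)\E\tau-C\delta .
\]
Hence $\Lambda(E)\le C\delta^{1/4}$, and in particular $\|\Pi\one_E\|\ge c$.

Define $\ell=\sum\ell_i=\Pi\one_E/\|\Pi\one_E\|$. Then $|\ell_i|\le C$, and $T(\ell)\le C\delta$ by Proposition \ref{spread}(ii). Let $\Phi(-a)=p$ and $L=\{\ell>a\}$, and put
\[
u=\one_E-\one_L,\qquad D=\E\big[|u|\min(1,|\ell-a|)\big],\qquad D_1=\E\big[|u||\ell-a|\big].
\]
By \eqref{BE}, $|\E u|\le C\delta$ and
\[
\|\Pi\one_E\|=\langle\one_E,\ell\rangle=\varphi(a)-D_1+O(\delta).
\]
So $D\le D_1\le C\delta^{1/4}$. Since $\E\ell^4\le C$, H\"older's inequality gives $D_1\le CD^{2/3}$. Also $\Pi u=(\|\Pi\one_E\|-\varphi(a))\ell-e$, with $e$ as in Lemma \ref{lin}(ii). Therefore
\begin{equation}\label{lowlev}
(\E u)^2+\|\Pi u\|^2\le C(\delta+D^{4/3}).
\end{equation}

\textit{Step 3: the higher components of $u$.} Let $V_t=\sum_{i\in S_t}\|\ell_i\|^2$. Let $D_t$ be the conditional mean of $|u|\min(1,|\ell-a|)$ given $\mathcal A_t$. On $\{V_t\le3/4\}$, \eqref{BE} bounds the conditional probability of $\{|\ell-a|\le r\}$ by $C(r+\delta)$. Hence, on that event,
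\begin{equation}\label{anti}
\E\big[|u|\,\big|\,\mathcal A_t\big]\le\inf_{0<r\le1}\Big(C(r+\delta)+\frac{D_t}r\Big)\le C\big(\sqrt{D_t}+\delta\big).
\end{equation}
At $t=0$ this gives $\lambda(E)^2\le C(D+\delta)$. It remains to prove that $D\le C\delta$.

At $t=\log2$, Chebyshev's inequality bounds the probability of $\{V_t>3/4\}$ by $C\sum\|\ell_i\|^4\le C\delta$. So \eqref{hoef} and \eqref{anti} give
\[
\sum_k2^{-k}\|u^{(k)}\|^2\le C(D+\delta).
\]
Fix $t_0\le1/4$, to be chosen at the end. The constants below do not depend on it. Use the last bound for $k\ge2$ and \eqref{lowlev} for $k\le1$. Then \eqref{hoef} gives, for $t\le t_0$,
\begin{equation}\label{err}
\E\big[\bar u_t^2+\|\Pi u_t\|^2\big]\le CK,\qquad K:=\delta+D^{4/3}+t_0D .
\end{equation}

\textit{Step 4: conclusion.} Let $\rho>0$ be a small universal constant and $Y_t=\sum_{i\in S_t}\ell_i(X_i)$. Let $\tau$ be the minimum of $t_0$ and the first time at which one of $|Y_t|$, $V_t$, $|\bar u_t|$ exceeds $\rho$.

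For $t<\tau$, the section $L_t$ has the form required in Lemma \ref{lin}(ii). Its threshold is $(a-Y_t)/\sqrt{1-V_t}$, and its additive function has $T\le C\delta$. By \eqref{BE}, $|M_t-p|\le C(\rho+\delta)$, so $M_t\in\Delta_2$. Lemma \ref{lin}(iii) gives
\[
\Lambda(E_t)\ge c\,\E\big[|u||\ell-a|\,\big|\,\mathcal A_t\big]-C\big(\delta+\bar u_t^2+\|\Pi u_t\|^2\big).
\]
Integrating, and using \eqref{key} and \eqref{err},
\begin{equation}\label{upper}
\E\big[\tau\,|u(X)|\,|\ell(X)-a|\big]\le C\delta+Ct_0K .
\end{equation}

To bound the left-hand side from below, put $t(x)=t_0/\max(1,|\ell(x)-a|)$. Condition on $X=x$, where $\sum\ell_i(x_i)^2\le2$. Then
\[
Y_t=(1-e^{-t})\ell(x)+e^{-t}Z_t,\qquad Z_t=\sum_i\ell_i(x_i)\big(1-e^t\one_{i\notin S_t}\big).
\]
The first term is at most $2t_0$ in absolute value for $t\le t(x)$. The process $Z$ is a martingale with second moment at most $2(e^t-1)$. Also, $V_{t_0}$ has mean at most $t_0$. So, if $t_0$ is small, $|Y_t|$ and $V_t$ stay below $\rho$ up to time $t(x)$ with conditional probability at least $1/2$.

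Two events remain to be excluded. The event $\sum\ell_i(X_i)^2>2$ has probability at most $\sum\E\ell_i^4\le C\delta$. The event $\sup_{t\le t_0}|\bar u_t|>\rho$ has probability at most $CK$, by Doob's inequality and \eqref{err}. Since $t(x)|\ell(x)-a|=t_0\min(1,|\ell(x)-a|)$, the left-hand side of \eqref{upper} is at least $t_0(D/2-CK)$. Thus
\[
D\le C\delta/t_0+C\big(\delta+D^{4/3}+t_0D\big).
\]
Choose $t_0$ small, and recall that $D\le C\delta^{1/4}$ is small. It follows that $D\le C\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We may assume $p\le1/2$. We use the notation of Step 1 in the proof of Theorem \ref{iso}. By \eqref{red} and \eqref{gain}, $\delta(E)\ge cs$. This settles the case $s>0.002$.

Otherwise $\tilde p\in\Delta_3$. Proposition \ref{stab}, transported to $\mu_1^n$, gives
\[
P_{\mu_1^n}(\widetilde E)\ge G(\tilde p)+c\lambda(\widetilde E)^2\ge\I(p_s)+c\lambda(\widetilde E)^2 .
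\]
Then \eqref{red} and \eqref{gain} give $\delta(E)\ge c(s+\lambda(\widetilde E)^2)$. Since $\lambda(E)\le s+\lambda(\widetilde E)$, the proof is complete.
\end{proof}

\subsection{Small sets for the Cauchy distributions}

For $m_\alpha$ one has $J(t)=\alpha2^{1/\alpha}t^{1+1/\alpha}$ on $[0,1/2]$ and $h_n(p)=\alpha(p/n)^{1/\alpha}$. Condition (i) of Theorem \ref{iso} fails. On the other hand, the complement of a centered cube, if it has measure $p$, has perimeter at most $ph_n(p)(1-p)^{-1-1/\alpha}$. The next result shows that, as $p\to0$ and uniformly in $n$, these sets are almost extremal and every almost extremal set is close to one of them.

\begin{theorem}\label{cauchy}
Let $\alpha>0$, $n\ge1$ and $m_\alpha^n(E)=p\in(0,1/4]$. Let $Q_1=(-R,R)^n$, where $m_\alpha(|x|>R)=p/n$. Then, with $c_\alpha>0$ depending only on $\alpha$,
\[
P(E)\ge\frac{\alpha\,p^{1+1/\alpha}}{n^{1/\alpha}}\bigg(1-(2p)^{1/4}+c_\alpha\Big(\frac{m_\alpha^n(E\triangle Q_1^c)}p\Big)^3\bigg).
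\]
\end{theorem}

\begin{proof}
Let $a=m_\alpha^n(E\cap Q_1)/p\le1$. Since $m_\alpha^n(Q_1^c)\le p$, we have $m_\alpha^n(E\triangle Q_1^c)\le2ap$. We keep the notation of Step 1 in the proof of Theorem \ref{iso}. Let $Q_2\subset Q_1$ be the cube cut at the quantile $t_2=(1+a/2)t_1$. Then $m_\alpha^n(Q_1\setminus Q_2)\le ap/2$. So $E\cap Q_2$ has measure at least $ap/2$, and $Q_2\setminus E$ has measure at least $1-5p/2\ge ap/2$.

Apply Lemma \ref{trunc} with $t_2$ and the slope $h_n(p)$. By \eqref{I},
\[
P(E;Q_2)\ge c\,a\,p\,h_n(p).
\]
Next, $J(t)/(b(t-t_0))$ depends only on $\alpha$ and $t/t_1$. It increases for $t\ge t_1$ from a non-degenerate minimum equal to $1$. So it is at least $1+c_\alpha a^2$ for $t\ge t_2$. The comparison of perimeters leading to \eqref{red} gains this factor inside $Q_2$. Hence
\[
P(E)\ge h_n(p)\I(p)+c_\alpha a^2P(E;Q_2).
\]
We conclude by \eqref{I}.
\end{proof}

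\section{Functional forms}

Isoperimetric inequalities for heavy-tailed measures correspond to weak Cheeger inequalities, as observed by Bobkov \cite{Bo}. Theorem \ref{iso} gives the following one.

\begin{corollary}
Let $\mu\in\mathcal F$, $n\ge1$ and $0<s\le1/2$. Every smooth bounded function $u$ with $\mu^n$-median zero satisfies
\[
\int|u|\,d\mu^n\le\frac{\sqrt{2\pi}}{h_n(s)}\int|\nabla u|\,d\mu^n+s\,(\sup u-\inf u).
\]
If $J(t)/t$ is slowly varying at $0$, then no constant smaller than $\sqrt{2\pi}$ works for all $n$ and $s$.
\end{corollary}

\begin{proof}
The function $h_n$ is non-decreasing. By Theorem \ref{iso} and \eqref{I}, a set of measure $p\le1/2$ therefore satisfies $p\le\sqrt{2\pi}\,P(E)/h_n(s)+s$. Integrate this over the level sets of $u_+$ and $u_-$.

Conversely, suppose that a constant $A$ works. Approximating indicators gives $p-s\le A\,I_{\mu^n}(p)/h_n(s)$ for $p<1/2$. Under slow variation, letting $n\to\infty$ gives $p-s\le A\,\I(p)$. Now let $s\to0$ and $p\to1/2$.
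\end{proof}

\end{document}
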